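# Belief Convergence under Misspecified Learning: A Product Bound on Posterior Odds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Frick, Iijima, and Ishii (2023), which provides conditions for a point-mass belief to be locally stable or unstable under misspecified learning with finitely many states. The proof works under their assumptions and covers slow learning. Its only probabilistic step is an elementary bound on posterior odds, valid at all dates simultaneously, by a product of moment-generating functions. It needs no martingale convergence theorem, no stopped belief process, and no separate argument against mixed limits. The same bound gives a one-paragraph proof of their global stability theorem, under their belief continuity condition. That result extends to compact metric state spaces if continuity holds jointly in beliefs and states. An example shows that separate continuity is not enough there.

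## 1 Introduction

### 1.1 Motivation and overview

When agents misperceive how signals are generated, and signals depend on what agents believe, long-run beliefs can be hard to determine. Frick, Iijima, and Ishii (2023), henceforth FII, address this problem with an order over states called $q$-dominance. Their main theorem (Theorem 1) uses this order to give conditions for local stability and instability of a point-mass belief $\delta_\omega$. The conditions demand no strict dominance at $\delta_\omega$ itself. They therefore cover slow learning, where signals become uninformative as agents grow confident. A companion result (Theorem 2) derives global stability from iterated elimination of dominated states.

FII's proof of Theorem 1 has four steps:

1. They stop a power of the posterior odds when beliefs leave a neighborhood of $\delta_\omega$, which yields a supermartingale.
2. They apply Doob's convergence theorem.
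3. They exclude mixed limits by a separate lemma, based on a covering argument and the Markov property.
4. For local stability, they bound the probability of leaving the neighborhood.

Their proof of Theorem 2 also requires Lyapunov stability to be carried through each round of elimination.

This paper derives both theorems from one inequality. Let $M(\mu)$ be the expected factor by which the $q$th power of the odds of $\omega'$ against $\omega$ changes in one period, when the current belief is $\mu$. Strict $q$-dominance of $\omega$ over $\omega'$ means $M(\mu)<1$. Whether or not dominance holds,

$$
(\text{odds at date } t)^q\;\le\; C\cdot(\text{initial odds})^q\cdot M(\mu_0)\cdots M(\mu_{t-1})\qquad\text{for all }t,
$$

where the random constant $C$ exceeds any $c>0$ with probability at most $1/c$.

The rest of the argument concerns sequences of numbers. If beliefs stay near $\delta_\omega$, where the factors are below one, then either the product vanishes or beliefs converge to $\delta_\omega$. Both parts of Theorem 1 follow from this alternative. Under the hypotheses of Theorem 2, the factors are eventually bounded away from one, so eliminated states lose their weight.

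Section 2 describes the environment, and Section 3 states the results. Appendix A contains complete proofs, which invoke none of FII's results. Appendix B treats compact metric state spaces under joint continuity and is not needed for Theorems 1 and 2.

### 1.2 Related literature

The model, the $q$-dominance order, and Theorems 1 and 2 are due to FII, as is the use of powers of posterior odds in this environment.[^1] Their proof is the closest antecedent of ours. Their exclusion of mixed limits follows Smith and Sørensen (2000), and their exit estimate is in effect a maximal inequality for the stopped process. Our observation is that, once the process is divided by the product of its expected growth factors, the maximal inequality alone also delivers convergence and instability.

The tools behind this observation are classical. The maximal inequality is due to Ville (1939). The normalization by moment-generating functions, and the change-of-measure proof that we reproduce, are familiar from sequential analysis (Wald, 1947). Howard, Ramdas, McAuliffe, and Sekhon (2020) develop such time-uniform bounds systematically. The relationship between small powers of likelihood ratios and Kullback-Leibler divergence appears in Kleijn and van der Vaart (2006, Lemma 6.3) as well as in FII. The shrinking neighborhoods in Appendix B go back to Wald (1949).

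Several other approaches to misspecified learning are related. Berk (1966) and Esponda, Pouzo, and Yamamoto (2021) use laws of large numbers for log-likelihood ratios. That method is suited to non-vanishing differences in prediction accuracy, as in Theorem 2, whereas Theorem 1 allows these differences to vanish. The local approximation arguments of Bohren (2016) and Bohren and Hauser (2021) also require non-vanishing differences. Fudenberg, Lanzani, and Strack (2021) build on FII's supermartingales to study the stability of actions. Fudenberg, Lanzani, and Strack (2023) obtain pathwise bounds of another kind, which are expressed through the empirical signal distribution. Dai, Chen, and Qian (2026) analyze posterior sampling with stochastic Lyapunov methods (on which see Kushner, 1967).

## 2 Model

### 2.1 Setup

We work in FII's environment. The state space $\Omega$ is finite, with $|\Omega|\ge2$, and the initial belief $\mu_0\in\Delta(\Omega)$ always has full support. At belief $\mu$, a signal is drawn from a topological space $Z$ according to a true distribution $P_\mu$. Its perceived distribution in state $\omega$ is $\hat P_\mu(\cdot|\omega)$. These distributions have continuous densities $p_\mu$ and $\hat p_\mu(\cdot|\omega)$ relative to a $\sigma$-finite measure $\nu$.

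Given the period-$t$ signal $z_t\sim P_{\mu_t}$, Bayes' rule reads

$$
\frac{\mu_{t+1}(\omega')}{\mu_{t+1}(\omega)}=\frac{\mu_t(\omega')}{\mu_t(\omega)}\,L_{\mu_t}(z_t;\omega,\omega'),
\qquad\text{where }
L_\mu(z;\omega,\omega'):=\frac{\hat p_\mu(z|\omega')}{\hat p_\mu(z|\omega)}. \tag{1}
$$

We use the conventions $0/0=0$, $1/0=\infty$, and $0\cdot\infty=0$, and we maintain FII's regularity conditions.[^2]

**Assumption 1.**

1. $P_\mu$ is absolutely continuous with respect to $\hat P_\mu(\cdot|\omega)$ for all $\mu$ and $\omega$.
2. For some $q^*>0$ and some $\nu$-integrable $h:Z\to\mathbb R_+$, we have $p_\mu(z)L_\mu(z;\omega,\omega')^{q^*}\le h(z)$ for all $\mu,z,\omega,\omega'$.
3. Every point-mass belief has a neighborhood on which $p_\mu(z)$, $L_\mu(z;\omega,\omega')$, and their product are continuous in $\mu$, for all $z,\omega,\omega'$.

By part 1, every $\mu_t$ has full support almost surely (a.s.), and we discard the exceptional null event. **Belief continuity** means that the continuity in part 3 holds on all of $\Delta(\Omega)$.

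### 2.2 Stability notions

Write $\mathbb P_{\mu_0}$ for the law of the process started at $\mu_0$.

**Definition 1.** The point-mass belief $\delta_\omega$ is:

1. **locally stable** if every $\gamma<1$ admits a neighborhood of $\delta_\omega$ all of whose initial beliefs satisfy $\mathbb P_{\mu_0}[\mu_t\to\delta_\omega]\ge\gamma$;
2. **unstable** if it has a neighborhood that the process a.s. leaves, from every initial belief in that neighborhood.

A set of beliefs is **globally stable** if the distance from $\mu_t$ to the set tends to zero a.s., from every initial belief.

## 3 Stability analysis

### 3.1 Prediction accuracy orders and the product bound

For $q>0$, let

$$
M_q(\mu;\omega,\omega'):=\int L_\mu(z;\omega,\omega')^q\,dP_\mu(z). \tag{2}
$$

In this notation, FII's strict **$q$-dominance** and strict **KL-dominance** orders are

$$
\omega\succ^q_\mu\omega'\iff M_q(\mu;\omega,\omega')<1,
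\qquad
\omega\succ^{\rm KL}_\mu\omega'\iff\int\log L_\mu(z;\omega,\omega')\,dP_\mu(z)<0.
$$

We omit the states from the notation when they are clear, and set $\bar q:=\min\{q^*,1\}$. The first lemma records two elementary properties of the integral (2), which FII also use.

**Lemma 1.** *Fix a pair of states.*

1. *For each $\mu$, the quotient $(M_q(\mu)-1)/q$ is nondecreasing in $q>0$, and it tends to $\int\log L_\mu\,dP_\mu$ as $q\downarrow0$.*
2. *For $q\in(0,\bar q)$, the function $M_q$ is finite. It is continuous on any set of beliefs on which $p_\mu(z)$ and $p_\mu(z)L_\mu(z)$ are continuous in $\mu$ for all $z$.*

The second lemma is the only probabilistic estimate in the paper. It assumes no dominance and holds wherever beliefs go, so the process never has to be stopped or restarted.

**Lemma 2 (Product bound).** *Fix an initial belief $\mu_0$, states $\omega,\omega'$, and $q\in(0,\bar q)$. There is a random variable $C$, with $\mathbb P_{\mu_0}[C>c]\le1/c$ for every $c>0$, such that*

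$$
\left(\frac{\mu_t(\omega')}{\mu_t(\omega)}\right)^q\le C\left(\frac{\mu_0(\omega')}{\mu_0(\omega)}\right)^q\prod_{s<t}M_q(\mu_s;\omega,\omega')\qquad\text{for all }t\ge0. \tag{3}
$$

*In particular, $C<\infty$ a.s.*

### 3.2 Local stability and instability

**Theorem 1 (FII).** *Let $\Omega$ be finite and let Assumption 1 hold. Take any state $\omega$, any $q>0$, and any neighborhood $B$ of $\delta_\omega$.*

1. *If $\omega\succ^q_\mu\omega'$ for all $\omega'\ne\omega$ and all $\mu\in B\setminus\{\delta_\omega\}$, then $\delta_\omega$ is locally stable.*
2. *If some $\omega'\ne\omega$ satisfies $\omega'\succ^q_\mu\omega$ for all $\mu\in B\setminus\{\delta_\omega\}$, then $\delta_\omega$ is unstable.*

The difficulty is that, under slow learning, the factors in (3) approach one near $\delta_\omega$, so nothing ensures that their product vanishes. However, along a path that stays in a small closed neighborhood of $\delta_\omega$, the product can fail to vanish only if beliefs converge to $\delta_\omega$.

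We never need to know which of these two cases occurs. In part 1, both imply $\mu_t\to\delta_\omega$. In part 2, both are incompatible with a finite $C$. Appendix A.3 gives the proof.

### 3.3 Global stability

For $\Omega'\subseteq\Omega$, let $\Delta(\Omega')$ be the set of beliefs whose support lies in $\Omega'$. One round of elimination leaves

$$
S(\Omega'):=\{\omega'\in\Omega':\text{ no }\omega\in\Omega'\text{ satisfies }\omega\succ_\mu^{\rm KL}\omega'\text{ for all }\mu\in\Delta(\Omega')\}.
$$

Set $\Omega_0:=\Omega$, $\Omega_{k+1}:=S(\Omega_k)$, and $S^\infty(\Omega):=\bigcap_k\Omega_k$.

**Theorem 2 (FII).** *Let $\Omega$ be finite, and let Assumption 1 and belief continuity hold. Then $\Delta(S^\infty(\Omega))$ is globally stable. Thus, if $\omega$ is the only surviving state, $\mu_t\to\delta_\omega$ a.s. from every initial belief.*

The proof is an induction on the rounds of elimination. Once beliefs approach $\Delta(\Omega_k)$, each state eliminated in the next round has factors in (3) that are eventually bounded away from one. Earlier excursions contribute only finitely many factors, so they do not affect the limit. This is why no Lyapunov stability argument is required.

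## 4 Concluding remarks

The supermartingale property records only that the expected growth factors of the powered odds are at most one. The strictness of dominance must then be used in a second argument, which identifies the limit. The product bound retains the factors themselves, so one estimate both confines beliefs and determines where they converge.

We have not revisited FII's other criterion for global stability (their Proposition 1) or their economic applications.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Lemma 1

For $0<q\le q^*$ and $x>0$, we have $x^q\le\max\{x,1/x\}^{q^*}$. Assumption 1.2, applied to both orderings of the two states, therefore gives

$$
p_\mu(z)L_\mu(z)^q\le h(z). \tag{4}
$$

**Part 1.** For $x>0$, the map $q\mapsto x^q$ is convex, so $(x^q-1)/q$ decreases to $\log x$ as $q\downarrow0$. Set $x=L_\mu(z)$ and integrate against $P_\mu$. Monotone convergence applies by (4).

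**Part 2.** Write $p_\mu L_\mu^q=p_\mu^{1-q}(p_\mu L_\mu)^q$, and use (4) and dominated convergence. ∎

### A.2 Proof of Lemma 2

Let

$$
W_t:=\prod_{s<t}\frac{L_{\mu_s}(z_s)^q}{M_q(\mu_s)},\qquad C:=\sup_{t\ge0}W_t.
$$

The denominators are positive and finite, and (3) follows from Bayes' rule (1).

By (2), $L_\mu^q/M_q(\mu)$ is a probability density relative to $P_\mu$. Let $\mathbb Q$ be the law of the process when signals are drawn from these tilted distributions and beliefs are still updated by (1). Then $W_t$ is the density of $\mathbb Q$ relative to $\mathbb P_{\mu_0}$ on the first $t$ signals. The events $E_t:=\{t\text{ is the first date with }W_t>c\}$ are disjoint, and $E_t$ depends only on the first $t$ signals. Hence

$$
c\,\mathbb P_{\mu_0}[C>c]=\sum_tc\,\mathbb P_{\mu_0}[E_t]\le\sum_t\mathbb E_{\mu_0}[W_t\mathbf 1_{E_t}]=\sum_t\mathbb Q[E_t]\le1.\qquad∎
$$

### A.3 Proof of Theorem 1

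By Lemma 1.1, lowering $q$ preserves the hypotheses, so assume $q<\bar q$. Choose $\varepsilon\in(0,1)$ such that $K:=\{\mu:\mu(\omega)\ge1-\varepsilon\}$ lies in $B$ and in the neighborhood of $\delta_\omega$ from Assumption 1.3.

Let $M$ be any of the functions $M_q(\cdot;\omega,\omega')$ in part 1, or the function $M_q(\cdot;\omega',\omega)$ in part 2. It is continuous on $K$ by Lemma 1.2, and below one on $K\setminus\{\delta_\omega\}$ by hypothesis. Since $\mu_t$ has full support, $M(\mu_t)<1$ whenever $\mu_t\in K$. Thus, along any path that stays in $K$,

$$
\mu_t\to\delta_\omega\qquad\text{or}\qquad\prod_{s<t}M(\mu_s)\to0. \tag{5}
$$

Indeed, if $\mu_t\not\to\delta_\omega$, the path has a limit point $\mu\in K\setminus\{\delta_\omega\}$, and a subsequence of the factors tends to $M(\mu)<1$.

**First part.** Given $\gamma<1$, let $c:=|\Omega|/(1-\gamma)$. Take any initial belief in

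$$
B':=\{\mu:c^{1/q}(1-\mu(\omega))<\varepsilon\mu(\omega)\},
$$

which is a neighborhood of $\delta_\omega$. With probability at least $\gamma$, the constants $C$ in Lemma 2 are at most $c$ for all $\omega'\ne\omega$. On this event, taking $q$th roots in (3) and summing gives

$$
1-\mu_t(\omega)\;\le\;c^{1/q}\sum_{\omega'\ne\omega}\frac{\mu_0(\omega')}{\mu_0(\omega)}\prod_{s<t}M_q(\mu_s;\omega,\omega')^{1/q}\qquad\text{for all }t\ge0. \tag{6}
$$

If $\mu_s\in K$ for all $s<t$, the right side is below $\varepsilon$, so $\mu_t\in K$. By induction, the path stays in $K$. By (5), either $\mu_t\to\delta_\omega$ or every product in (6) vanishes, and in the latter case (6) again gives $\mu_t\to\delta_\omega$.

**Second part.** Lemma 2, with the two states interchanged, gives

$$
\mu_t(\omega)^q\;\le\;C\left(\frac{\mu_0(\omega)}{\mu_0(\omega')}\right)^q\left[\mu_t(\omega')^q\prod_{s<t}M_q(\mu_s;\omega',\omega)\right].
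$$

On a path that stays in $K$, the left side is at least $(1-\varepsilon)^q$, while the bracket tends to zero by (5). This forces $C=\infty$, which has probability zero. Hence the process a.s. leaves $K$. ∎

### A.4 Proof of Theorem 2

Fix $\mu_0$. Since the sets $\Omega_k$ are eventually constant, it suffices to show that $\mu_t(\Omega_k)\to1$ a.s. for each $k$. This is trivial for $k=0$. Suppose it holds for $k$, and take $\omega'\in\Omega_k\setminus\Omega_{k+1}$. Some $\omega$ strictly KL-dominates $\omega'$ throughout the compact set $D:=\Delta(\Omega_k)$. By Lemma 1 and belief continuity, the sets $\{\mu:M_q(\mu;\omega,\omega')<1\}$ with $0<q<\bar q$ are open, grow as $q\downarrow0$, and cover $D$. One of them therefore contains $D$. Almost surely, every limit point of $(\mu_t)$ lies in $D$, so for this $q$,

$$
\limsup_tM_q(\mu_t;\omega,\omega')\le\max_{\mu\in D}M_q(\mu;\omega,\omega')<1.
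$$

The product in (3) then vanishes, and $\mu_t(\omega')\to0$ a.s. There are finitely many such $\omega'$, so $\mu_t(\Omega_{k+1})\to1$ a.s. ∎

## B General states

### B.1 Global iterated dominance

FII also state Theorem 2 for a compact metric space $\Omega$ (their Theorem 3). In this setting, $\Delta(\Omega)$ carries the Prokhorov metric $d$, and $\hat p_\mu(z|\omega)$ is assumed continuous in $\omega$. The operator $S$ is defined as before, after replacing $\Omega'$ by its closure. We keep these conventions and Assumption 1.

Say that **joint continuity** holds if, for each $z$, both $p_\mu(z)$ and $p_\mu(z)L_\mu(z;\omega,\omega')$ are continuous in $(\mu,\omega,\omega')$. For finite $\Omega$, this follows from belief continuity.

**Theorem 3.** *Let $\Omega$ be a compact metric space. Under the preceding assumptions and joint continuity, $\Delta(S^\infty(\Omega))$ is globally stable.*

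FII state their continuity conditions separately in beliefs and in states. However, their appeal to the maximum theorem in their Lemma 15 needs a joint form of continuity. The following example shows that the conclusion can fail under the separate conditions alone.

**Example 1.** Let $\Omega$ consist of two isolated states $a$ and $c$, distinct states $b_1,b_2,\ldots$, and their limit $b$. Let $Z=\{0,1\}$ and $p_\mu(1)=1$ for all $\mu$. Put $T_n:=10^n$. Choose continuous functions $f_n:[0,1]\to[0,1]$ that equal one on $I_n:=[2^{-6T_n},2^{-T_n}]$ and vanish outside $[2^{-7T_n},2^{1-T_n}]$. Set

$$
\hat p_\mu(1|a)=\tfrac12,\qquad\hat p_\mu(1|b)=\hat p_\mu(1|c)=\tfrac14,\qquad\hat p_\mu(1|b_n)=\tfrac14+\tfrac12f_n(\mu(c)).
$$

Assumption 1 and belief continuity hold. Continuity in states also holds, because at each $\mu$ at most one $f_n(\mu(c))$ is nonzero.

Here KL-dominance compares the perceived probabilities of signal 1. The first round of elimination removes $b$ and $c$. At beliefs with $\mu(c)=0$, state $a$ strictly dominates every other state, so $S^\infty(\Omega)=\{a\}$.

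Now start from the full-support belief with $\mu_0(a)=\mu_0(c)=1/4$ and $\mu_0(b_n)=2^{-n-1}$. For $t\ge5$,

$$
4^{-t}\le\tfrac14\,3^{-t}\le\mu_t(c)\le\frac{\mu_t(c)}{\mu_t(a)}=2^{-t}.
$$

Thus $\mu_t(c)\in I_n$ whenever $T_n\le t\le3T_n$. It follows that

$$
\frac{\mu_{3T_n}(b_n)}{\mu_{3T_n}(a)}\ge2^{1-n}\left(\tfrac12\right)^{T_n}\left(\tfrac32\right)^{2T_n}=2^{1-n}\left(\tfrac98\right)^{T_n}\to\infty.
$$

Hence $\mu_t\not\to\delta_a$. ▲

### B.2 Proof of Theorem 3

We repeat the argument of Appendix A.4 with small balls in place of states.

**Lemma 3.** *Under the assumptions of Theorem 3, suppose $\omega\succ^{\rm KL}_\mu\omega'$ for all $\mu$ in a nonempty compact set $D$, and $d(\mu_t,D)\to0$ a.s. Then $\mu_t(A')\to0$ a.s. for some open set $A'\ni\omega'$.*

*Proof.* For a full-support belief $\mu$ and a nonempty open set $A$, let

$$
\hat p_\mu(z|A):=\frac1{\mu(A)}\int_A\hat p_\mu(z|x)\,d\mu(x).
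$$

Define $L_\mu(z;A,A')$ and $M_q(\mu;A,A')$ accordingly. By Assumptions 1.1 and 1.2, $P_\mu$-almost every $z$ has positive perceived density in all states. For such $z$,

$$
0<L_\mu(z;A,A')\le\sup_{x\in A,\,x'\in A'}L_\mu(z;x,x'). \tag{7}
$$

So (4) holds $\nu$-almost everywhere for pairs of nonempty open sets. Bayes' rule (1) also holds for such pairs. Hence so does Lemma 2, with the same proof.

Lemma 1 did not use the finiteness of $\Omega$. As in Appendix A.4, it yields $q\in(0,\bar q)$ and $\theta<1$ with $M_q(\mu;\omega,\omega')<\theta$ on $D$. Let $A_n$ and $A'_n$ be the open balls of radius $1/n$ around $\omega$ and $\omega'$. We claim that for some $n$,

$$
M_q(\mu;A_n,A_n')\le\theta\quad\text{for every full-support }\mu\text{ with }d(\mu,D)<1/n. \tag{8}
$$

If not, choose a violating belief $\mu^n$ for each $n$, and pass to a subsequence with $\mu^n\to\mu\in D$. By (7) and the joint continuity of $pL^q=p^{1-q}(pL)^q$,

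$$
\limsup_n\,p_{\mu^n}(z)L_{\mu^n}(z;A_n,A'_n)^q\le p_\mu(z)L_\mu(z;\omega,\omega')^q\quad\text{for }\nu\text{-almost all }z.
$$

These functions are dominated by $h$. The reverse Fatou lemma then gives $\theta\le M_q(\mu;\omega,\omega')$, a contradiction.

Fix $n$ as in (8). Almost surely, all but finitely many factors in the product bound for $(A_n,A_n')$ are at most $\theta$. Hence $\mu_t(A'_n)\to0$ a.s. ∎

*Proof of Theorem 3.* Fix $\mu_0$. We show by induction on $k$ that, a.s., every limit point of $(\mu_t)$ has support in $\Omega_k$. Since $\Delta(\Omega)$ is compact, this proves the theorem. The case $k=0$ is trivial.

Suppose the claim holds for $k$. Then $d(\mu_t,D)\to0$ a.s. for $D:=\Delta(\overline{\Omega_k})$. By Lemma 3, each state in $\overline{\Omega_k}\setminus\Omega_{k+1}$ has an open neighborhood whose posterior probability vanishes a.s. Since $\Omega$ is second countable, countably many of these neighborhoods cover $\overline{\Omega_k}\setminus\Omega_{k+1}$. Almost surely, the probability of each member of this countable cover vanishes. By the portmanteau theorem, every limit point of $(\mu_t)$ then assigns probability zero to each member. Its support therefore lies in $\Omega_{k+1}$. ∎

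[^1]: References to FII's numbering, assumptions, and proofs are to the manuscript version of their paper. We have not compared it with the typeset journal version.

[^2]: FII call the first condition absolute continuity and write it as an inclusion of supports. Its role, there and here, is to ensure that realized signals have positive perceived density in every state.
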